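# Towards a Simpler Proof of the Loss Bound for Parametric Generalized Category Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Category Discovery (GCD) asks one classifier to recognize old classes and to cluster new ones. The main theorem of Deng et al. (2025) bounds the GCD loss through the empirical Wasserstein distance between old and new data. We give a short proof whose only external tool is one application of McDiarmid's inequality. The theorem as printed is false, so we prove it with two corrections and show that neither can be omitted. The printed inequality follows verbatim whenever the two faulty steps of the original argument are valid. All other terms keep their coefficients, the unspecified constant becomes explicit, and no minimum sample size is needed.

## 1. Introduction

In GCD (Vaze et al., 2022), labels are available for some classes only, while the test data also contain new classes. Parametric methods (Wen et al., 2023) treat both kinds with a single classifier on top of an encoder. Deng et al. (2025), cited below as [D], brought this task to graphs. Their main result, [D, Theorem 3.5], bounds the classifier's loss in terms of the Wasserstein distance $\hat W$ between the old and new samples.

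Their proof first bounds the loss by the population distance $W$. It then passes from $W$ to $\hat W$ by arguing that each empirical distribution is close to its population, using the concentration theorem of Bolley et al. (2007). This is the deepest ingredient of the proof, and it prompts our question:

***Question 1: Does the GCD loss bound need the empirical distributions to converge?***

It does not. An optimal matching of two random samples is already a coupling of the two populations, so $W\le\mathbb E\hat W$. Together with the triangle inequality, this proves the bound in expectation. The random part of the bound is a single number that depends little on any one sample, so one use of McDiarmid's inequality finishes the proof. These ingredients are known, and Appendix A credits each of them.

**This paper contributes the following:**

1. We prove the corrected bound (Theorem 3.5) in four short steps, using no result of [D]. The complete proof is Appendix C.1.
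2. We obtain an explicit constant, valid for all sample sizes and all weights $\lambda$, and a smaller failure probability.
3. We refute the printed statement with a two-point example (Sec. 3.4).
4. We show what entropy regularization does guarantee under the side condition used in [D] (Proposition 3.9).

## 2. GCD Preliminaries

We recall the setting of [D]. The graph enters only through the node embeddings.

### 2.1. Classes and Samples

The $C$ equally likely classes $\mathcal C$ consist of old classes $\mathcal L$ and new classes $\mathcal U$, and $b=|\mathcal U|/C\in(0,1)$. The uniform distributions on these sets are $P_{\mathcal C},P_{\mathcal L},P_{\mathcal U}$. Class $c$ has an embedding law $p_c$ on a metric space $(\mathcal Z,D)$ and its own label vector $\mathbf y^c$ in the probability simplex $\mathcal Y_C$. Label vectors need not be one-hot. We write $p_{\mathcal L}$ and $p_{\mathcal U}$ for the joint (embedding, class) laws of old and new data.

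The dataset has $n_{\mathcal U}$ new and $n_{\mathcal L}$ old samples, with empirical laws $\hat p_{\mathcal U}$ and $\hat p_{\mathcal L}$. The training set consists of $n'_{\mathcal L}$ old samples at fixed indices. As in [D, Theorems D.1 and D.2], the samples are independent. We allow both readings of a class-balanced dataset:

- **Class-by-class sampling.** The labels are fixed, and the new, old and training sets are each balanced.
- **I.i.d. sampling.** The samples are drawn from $p_{\mathcal U}$ and $p_{\mathcal L}$.

In both cases, a uniformly chosen member of any of the three sets has the corresponding population law.

### 2.2. The GCD Loss

Let $L$ be a metric on $\mathcal Y_C$. A classifier is a measurable map $h:\mathcal Z\to\mathcal Y_C$ with $L$-bounded range. Its mean predictions on old, new and all data are $\bar h_{\mathcal L}$, $\bar h_{\mathcal U}$ and $\bar h=b\bar h_{\mathcal U}+(1-b)\bar h_{\mathcal L}$. Define

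$$
\begin{aligned}
L_{\mathcal L}(h)&=\mathbb E_{(\mathbf z,l)\sim p_{\mathcal L}}L(h(\mathbf z),\mathbf y^l),\\
A(h)&=\mathbb E_{u\sim P_{\mathcal U}}\mathbb E_{\mathbf z\sim p_u}\mathbb E_{\mathbf z^+\sim p_u}L(h(\mathbf z),h(\mathbf z^+)),\\
F&=-\sum_{u\ne u'}P_{\mathcal U}(u)P_{\mathcal U}(u')\,\mathbb E_{\mathbf z\sim p_u}\mathbb E_{\mathbf z^-\sim p_{u'}}L(h(\mathbf z),h(\mathbf z^-)),\\
R(h)&=D_{KL}(P_{\mathcal U}\|\bar h_{\mathcal U}).
\end{aligned}
$$

These are the old-class, attraction, repulsion and reject terms. For $\alpha,\beta,\gamma>0$, the GCD loss is

$$
L_{te}(h)=\beta L_{\mathcal L}(h)+A(h)+\alpha F+\gamma R(h).\tag{1}
$$

Fix a minimizer $h^*$ of (1), and let $\hat L_{\mathcal L}(h^*)$ be the average of $L(h^*(\mathbf z),\mathbf y^l)$ over the training set. Let $E_{\mathcal U}$ and $E_{\mathcal L}$ be the means of $L(h(\mathbf z),h^*(\mathbf z))$ under $p_{\mathcal U}$ and $p_{\mathcal L}$.

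## 3. Bound the GCD Loss

We give the distance and the assumptions, then the theorem, and finally the examples that force its two corrections.

### 3.1. Measure the Old-and-new Distance

**Definition 3.1.** For $s\ge0$, let $D^s[(\mathbf z,u),(\mathbf z',l)]=sD(\mathbf z,\mathbf z')+L(\mathbf y^u,\mathbf y^l)$. The distance $W^s(p,q)$ is the infimum of $\mathbb E D^s$ over all couplings of $p$ and $q$.

This distance is nondecreasing in $s$. If the infimum is not attained, "optimal coupling" below means each member of a minimizing sequence, and one passes to the limit.

### 3.2. The Assumptions

These are the assumptions of [D], in the form used by its proof.

**Assumption 3.2.** The space $\mathcal Z$ has diameter at most $2B_z$, and $h^*$ is $K$-Lipschitz with $L(h^*(\mathbf z),h^*(\mathbf z'))\le S$ for all $\mathbf z,\mathbf z'$.

With the label fixed, a training loss therefore varies by at most $S$. Under i.i.d. sampling the label also varies. In that case we follow the proof of [D, Theorem D.2] in reading the assumption as $L(h^*(\mathbf z),\mathbf y^l)\in[0,S]$ as well.

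**Assumption 3.3.** The metric $L$ satisfies $|L(\mathbf y_1,\mathbf y_3)-L(\mathbf y_2,\mathbf y_3)|\le rL(\mathbf y_1,\mathbf y_2)$.

Taking $\mathbf y_3=\mathbf y_2\neq\mathbf y_1$ gives $r\ge1$, which is all we use about $r$.

**Assumption 3.4.** For each $\lambda>0$, some optimal coupling for $W^{r\lambda}(p_{\mathcal U},p_{\mathcal L})$ satisfies

$$
\Pr\{L(h^*(\mathbf z),h^*(\mathbf z'))>\lambda D(\mathbf z,\mathbf z')\}\le\phi(\lambda).
$$

The statement in [D] does not name the coupling, but its Eqs. (38l)–(38n) use an optimal one. Assuming the inequality for every coupling would be a stronger hypothesis.

### 3.3. The Corrected Upper Bound

Theorem 3.5 of [D] asserts that, for some $c'$, all sufficiently large $n_{\mathcal U},n_{\mathcal L}$ and each $\lambda>0$, with probability at least $1-\delta-\omega$,

$$
L_{te}(h)\le G+\frac\gamma bD_{KL}(P_{\mathcal C}\|\bar h)+E_{\mathcal L},\tag{2}
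$$

where

$$
\begin{aligned}
G&=\alpha F+(2+\beta)\hat L_{\mathcal L}(h^*)+2W^{r\lambda}(\hat p_{\mathcal U},\hat p_{\mathcal L})+2E_{\mathcal U}+T_G,\\
T_G&=(2+\beta)\sqrt{\frac{S^2}{2n'_{\mathcal L}}\ln\frac2\omega}
+2\left[rS\phi(\lambda)+\sqrt{\frac2{c'}\ln\frac2\delta}\left(\frac1{\sqrt{n_{\mathcal U}}}+\frac1{\sqrt{n_{\mathcal L}}}\right)\right].
\end{aligned}
$$

The last two terms of (2) need correction. First, $E_{\mathcal L}$ must carry the factor $\beta$, which is present in [D, Eq. (36h)] and lost in its Eq. (36k). Second, $\bar h$ counts prediction mass that crosses the old/new boundary. Discarding that mass gives the sub-probability vector

$$
\bar h^\circ(c)=\begin{cases}b\,\bar h_{\mathcal U}(c),&c\in\mathcal U,\\(1-b)\,\bar h_{\mathcal L}(c),&c\in\mathcal L.\end{cases}
$$

We keep the formula $D_{KL}(P\|q)=\sum_cP(c)\ln\frac{P(c)}{q(c)}$ for such vectors.

**Theorem 3.5** (Corrected GCD Loss Bound). *Under Assumptions 3.2–3.4, put*

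$$
M=2B_zK+\max_{u\in\mathcal U,\,l\in\mathcal L}L(\mathbf y^u,\mathbf y^l),\qquad c'=4/M^2.
$$

*Fix any positive sample sizes, $\lambda>0$ and $\delta,\omega\in(0,1)$. With probability at least $1-\max\{\delta,\omega\}/2$, all classifiers $h$ simultaneously satisfy*

$$
L_{te}(h)\;\le\;G+\gamma R(h)+\beta E_{\mathcal L}\;\le\;G+\frac\gamma bD_{KL}(P_{\mathcal C}\|\bar h^\circ)+\beta E_{\mathcal L}.\tag{3}
$$

**Consequences of Theorem 3.5**

*Remark 3.6 (Strength).* The first inequality in (3) gives the printed bound (2) verbatim for every $h$ with

$$
\beta E_{\mathcal L}\le E_{\mathcal L}\qquad\text{and}\qquad R(h)\le\tfrac1bD_{KL}(P_{\mathcal C}\|\bar h).
$$

The original proof relies on exactly these two inequalities, at its Eq. (36k) and through its Proposition 3.9. Theorem 3.5 therefore covers every case in which that argument is valid.

*Remark 3.7 (The sampling step).* The Bolley–Guillin–Villani theorem requires $N\ge N_0\varepsilon^{-(d'+2)}$ samples for accuracy $\varepsilon$, where $d'$ exceeds the dimension. In [D] it is applied with $\varepsilon$ proportional to $N^{-1/2}$, which violates this requirement for large $N$. The convergence rate so obtained is false in general. For $d\ge3$, every $N$-point measure is at Wasserstein distance at least $N^{-1/d}/(108d)$ from the uniform law on $[0,1]^d$ (Chewi et al., 2024, Theorem 2.14). Our one-sided argument shows that the printed $T_G$ is nevertheless correct.

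*Remark 3.8 (One-hot labels).* Suppose the labels are one-hot and $L$ is an $\ell_p$ distance. Any two labels are then at distance $2^{1/p}$, the diameter of the simplex. Hence $A(h)\le2^{1/p}\le W^{r\lambda}(\hat p_{\mathcal U},\hat p_{\mathcal L})$ for every dataset, and the transport part of the theorem is immediate. General label vectors need the argument of Appendix C.1.

The proof of [D, Proposition 3.9] also assumes that old samples receive no new-class mass. This does not rescue (2), but it lets the original entropy regularizer control $R(h)$ in (3).

**Proposition 3.9.** *Suppose that $\bar h_{\mathcal L}(u)=0$ for all $u\in\mathcal U$, and let $J=D_{KL}(P_{\mathcal C}\|\bar h)$. Then*

$$
R(h)\le\tfrac1b\left(J+\sqrt{J/2}\right).
$$

*The coefficient of $\sqrt J$ cannot be reduced in general.*

### 3.4. Illustrative Counterexamples

**A Two-point Dataset.** Let $\mathcal Z=[0,1]$, with one old class concentrated at $0$ and one new class concentrated at $1$. Identify a prediction with its new-class probability, so that the one-hot labels are $0$ and $1$. Let $D$ and $L$ be the usual distance.

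Here $A=F=0$, and $h^*(z)=z$ attains the minimum loss $0$. The assumptions hold with $r=S=K=1$ and $\phi(\lambda)=\mathbb I(\lambda<1)$. Take $\lambda=1$. Then $W^1(\hat p_{\mathcal U},\hat p_{\mathcal L})=2$ for every dataset. For any fixed $c',\delta,\omega$, we have $T_G\to0$ as the three sample sizes grow.

For the affine classifier with $h(0)=a$ and $h(1)=t$, inequality (2) reads

$$
\beta a-\gamma\ln t\;\le\;4+2(1-t)+T_G-\gamma\ln\big[(a+t)(2-a-t)\big]+a.\tag{4}
$$

**The Printed Bound Fails for All Weights.** Take $(a,t)=(1,0)$, which swaps the classes. The left side of (4) is infinite and the right side is $7+T_G$. No choice of $c'$ or of a minimum sample size helps. For small $\varepsilon>0$, the choice $(a,t)=(1-\varepsilon,\varepsilon)$ gives a violation with finite loss.

**The Entropy Term Must Change.** Take $(a,t)=(0,\frac12)$. This classifier is perfect on old data, so $E_{\mathcal L}=0$ and the side condition of [D] holds. Yet (4) becomes $\gamma\ln\frac32\le5+T_G$, which fails for $\gamma\ge13$ and large samples. The error in [D] follows its Eq. (42e), where the old-class part of a KL sum is taken to be nonnegative. Here that part equals $\frac12\ln\frac23<0$.

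**The Factor $\beta$ Must Be Restored.** Take $(a,t)=(\frac12,1)$ and $\gamma=1$. Even with $\bar h^\circ$ in place of $\bar h$, inequality (2) reads $\beta/2\le\frac92+\ln2+T_G$. This fails for $\beta\ge11$ and large samples.

### 3.5. Main Takeaway: What the Proof No Longer Needs

Table 1: The two proofs compared. Numbers in the middle column refer to [D].

| Task | Original proof | Appendix C.1 |
|---|---|---|
| Population bound | Eqs. (36a–k), (38a–n), Lemmas D.4 and D.5 | The triangle inequality along three paths |
| From $W$ to $\hat W$ | The Wasserstein triangle inequality and Bolley–Guillin–Villani, twice | One random matched pair |
| Probability estimate | Hoeffding's inequality and a union of three events | McDiarmid's inequality, once |
| Reject term | Proposition 3.9, which is false | A one-line identity |

## 4. Conclusions

The GCD loss bound needs only the upward bias of the empirical Wasserstein distance and its stability under a change of one sample. These two facts give a short proof of the corrected theorem at every sample size. Like the original, the theorem concerns independent samples. It does not address the dependence that message passing creates between node embeddings.

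## References

Bolley, F., Guillin, A., and Villani, C. Quantitative concentration inequalities for empirical measures on non-compact spaces. *Probability Theory and Related Fields*, 137, 2007.

Chewi, S., Niles-Weed, J., and Rigollet, P. Statistical optimal transport. arXiv:2407.18163, 2024.

Courty, N., Flamary, R., Habrard, A., and Rakotomamonjy, A. Joint distribution optimal transportation for domain adaptation. *NeurIPS*, 2017.

Cover, T. M. and Thomas, J. A. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[D] Deng, B., Fu, L., Chen, J., Huang, S., Liao, T., Zhang, T., and Chen, C. Towards understanding parametric generalized category discovery on graphs. *ICML*, PMLR 267:13069–13109, 2025.

Fatras, K., Zine, Y., Flamary, R., Gribonval, R., and Courty, N. Learning with minibatch Wasserstein: asymptotic and gradient properties. *AISTATS*, 2020.

Liu, M. and Liu, S. Decision-focused optimal transport. arXiv:2602.02800, 2026.

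McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 148–188, 1989.

Papp, T. P. and Sherlock, C. Centered plug-in estimation of Wasserstein distances. arXiv:2203.11627, 2022.

Park, M., et al. Transductive generalization for GNNs via optimal transport. arXiv:2603.09257, 2026.

Sun, Y., Shi, Z., Liang, Y., and Li, Y. When and how does known class help discover unknown ones? Provable understanding through spectral analysis. *ICML*, 2023.

Vaze, S., Han, K., Vedaldi, A., and Zisserman, A. Generalized category discovery. *CVPR*, 2022.

Wang, Z., et al. Semantic mismapping in generalized category discovery: evaluation and mitigation. arXiv:2610.39356, 2026.

Weed, J. and Bach, F. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25, 2019.

Wen, X., Zhao, B., and Qi, X. Parametric classification for generalized category discovery: a baseline study. *ICCV*, 2023.

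# Appendix

## A. Related Work

### A.1. Theory of Category Discovery

Sun et al. (2023) study the value of known classes by spectral methods. **SimGCD** (Wen et al., 2023) uses the entropy regularizer that [D] sets out to justify. Wang et al. (2026) show that standard evaluation can hide predictions that cross the old/new boundary. Our first counterexample is a swap of this kind. Park et al. (2026) prove transport bounds for dependent node embeddings in ordinary node classification.

### A.2. Wasserstein Bounds

**Transfer Between Distributions.** The closest predecessor of [D] is the **JDOT** bound of Courty et al. (2017). It already contains the joint cost, the transfer assumption and a sampling term of the same form, also obtained from Bolley et al. (2007). Our Step 1 condenses the population argument of these two papers.

**Empirical Transport Costs.** The upward bias used in Step 2 is well known; see Papp & Sherlock (2022). Fatras et al. (2020, Proposition 1) average optimal plans in the same way for minibatches. Weed & Bach (2019, Sec. 6) apply McDiarmid's inequality to empirical Wasserstein costs as an alternative to Bolley et al. Both the bias and a bounded-differences argument also appear in the analysis of a different transport cost by Liu & Liu (2026).

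**Position of This Paper.** We claim none of these tools as new. Our contribution is to show that they replace the convergence theory in the GCD bound, and to correct its statement. We know of no earlier proof of that bound other than the one in [D].

## B. Proof Auxiliaries

**Theorem B.1** (McDiarmid, 1989). *Let $\Phi$ be a measurable function of finitely many independent variables. Suppose that changing the $k$-th variable changes $\Phi$ by at most $d_k$. For $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$
\mathbb E\Phi\le\Phi+\|d\|_2\sqrt{\tfrac12\ln(1/\eta)}.
$$

The next inequality is needed only for Proposition 3.9.

**Theorem B.2** (Pinsker's inequality; see Cover & Thomas, 2006). *For probability distributions $P,Q$ and any event $V$, we have $|P(V)-Q(V)|\le\sqrt{D_{KL}(P\|Q)/2}$.*

## C. Proofs of the Results in Sec. 3

### C.1. Proof of the Upper Bound in Theorem 3.5

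*Proof.* Put $s=\min\{r\lambda,K\}$, $W=W^s(p_{\mathcal U},p_{\mathcal L})$ and $\hat W=W^s(\hat p_{\mathcal U},\hat p_{\mathcal L})$. The cost $D^s$ takes values in $[0,M]$.

**Step 1: The triangle inequality.** Draw $((\mathbf z,u),(\mathbf z',l))$ from an optimal coupling for $W$, using that of Assumption 3.4 if $s=r\lambda$. Then

$$
\mathbb EL(h^*(\mathbf z),h^*(\mathbf z'))\le s\,\mathbb ED(\mathbf z,\mathbf z')+S\phi(\lambda).
$$

If $s=K$, this follows from the Lipschitz property. If $s=r\lambda\ge\lambda$, the integrand is at most $sD$ outside an event of probability at most $\phi(\lambda)$, and at most $S$ on that event.

The triangle inequality along the path $h(\mathbf z)\to h^*(\mathbf z)\to h^*(\mathbf z')\to\mathbf y^l\to\mathbf y^u$ now gives

$$
\mathbb EL(h(\mathbf z),\mathbf y^u)\le E_{\mathcal U}+L_{\mathcal L}(h^*)+W+S\phi(\lambda).
$$

Passing through $\mathbf y^u$ gives $A(h)\le2\,\mathbb EL(h(\mathbf z),\mathbf y^u)$. Passing through $h^*$ gives $L_{\mathcal L}(h)\le E_{\mathcal L}+L_{\mathcal L}(h^*)$. Hence every $h$ satisfies

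$$
A(h)+\beta L_{\mathcal L}(h)\le2E_{\mathcal U}+\beta E_{\mathcal L}+2S\phi(\lambda)+\big[(2+\beta)L_{\mathcal L}(h^*)+2W\big].\tag{5}
$$

**Step 2: A random matched pair.** Let $x_i$ be the new samples and $x'_j$ the old ones. Then

$$
\hat W=\min_Q\sum_{i,j}Q_{ij}D^s[x_i,x'_j],\tag{6}
$$

where $Q$ ranges over the polytope of nonnegative matrices with row sums $1/n_{\mathcal U}$ and column sums $1/n_{\mathcal L}$. Given the data, draw a pair $(i,j)$ from an optimal $Q$. Taking the first optimal vertex in a fixed order makes this choice measurable.

Whatever the data, each index is uniform. So, unconditionally, $(x_i,x'_j)$ is a coupling of $p_{\mathcal U}$ and $p_{\mathcal L}$, and its expected cost is $\mathbb E\hat W$. Thus $W\le\mathbb E\hat W$. Since $\mathbb E\hat L_{\mathcal L}(h^*)=L_{\mathcal L}(h^*)$, the bracket in (5) is at most $\mathbb E\Phi$, where

$$
\Phi=(2+\beta)\hat L_{\mathcal L}(h^*)+2\hat W.
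$$

**Step 3: One concentration inequality.** Changing one training sample changes $\hat L_{\mathcal L}(h^*)$ by at most $S/n'_{\mathcal L}$. Changing one new or old sample changes every sum in (6), and hence their minimum, by at most $M/n_{\mathcal U}$ or $M/n_{\mathcal L}$ respectively. Adding these three vectors of differences shows that Theorem B.1 applies to $\Phi$ with

$$
\|d\|_2\le\frac{(2+\beta)S}{\sqrt{n'_{\mathcal L}}}+\frac{2M}{\sqrt{n_{\mathcal U}}}+\frac{2M}{\sqrt{n_{\mathcal L}}}.
$$

Take $\eta=\max\{\delta,\omega\}/2$, so that $\ln(1/\eta)$ is at most both $\ln(2/\omega)$ and $\ln(2/\delta)$. Since $M^2/2=2/c'$, with probability at least $1-\eta$,

$$
\mathbb E\Phi\le\Phi+T_G-2rS\phi(\lambda).
$$

This event does not involve $h$. Substitute into (5), use $r\ge1$ and $\hat W\le W^{r\lambda}(\hat p_{\mathcal U},\hat p_{\mathcal L})$, and add $\alpha F+\gamma R(h)$ to both sides. This gives the first inequality in (3).

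**Step 4: The reject term.** The distribution $P_{\mathcal C}$ equals $bP_{\mathcal U}$ on $\mathcal U$ and $(1-b)P_{\mathcal L}$ on $\mathcal L$. Therefore

$$
D_{KL}(P_{\mathcal C}\|\bar h^\circ)=bR(h)+(1-b)D_{KL}(P_{\mathcal L}\|\bar h_{\mathcal L})\ge bR(h),
$$

because $P_{\mathcal L}$ and $\bar h_{\mathcal L}$ are probability distributions. This gives the second inequality. $\square$

### C.2. Proof of the Entropy Bound in Proposition 3.9

*Proof.* We may assume $J<\infty$. The hypothesis gives $\bar h(u)=b\bar h_{\mathcal U}(u)$ for $u\in\mathcal U$, so the new-class terms of $J$ sum to $bR(h)$. By $\ln x\le x-1$ and Theorem B.2,

$$
bR(h)-J=\frac1C\sum_{l\in\mathcal L}\ln\big(C\bar h(l)\big)\le\sum_{l\in\mathcal L}\Big(\bar h(l)-\frac1C\Big)\le\sqrt{J/2}.
$$

For sharpness, take $(a,t)=(0,1-m)$ in Sec. 3.4. Then $J=-\frac12\ln(1-m^2)$ and $bR(h)-J=\frac12\ln(1+m)$. As $m\downarrow0$, both $bR(h)-J$ and $\sqrt{J/2}$ are asymptotic to $m/2$. $\square$
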